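# A MULTI-STEP GAUSS-NEWTON METHOD WITH CUBIC AND HIGHER ORDER AT NONSMOOTH SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Tang proved cubic convergence of a two-step Gauss-Newton method when the generalized Jacobian is nonsingular and Lipschitz continuous near the solution. For semismooth maps, this Lipschitz condition forces smoothness. We propose a multi-step Gauss-Newton method (MS-GNM) that does not need it. We assume that $\|F(x)\|\ge\sigma\|x-x^*\|$ near the solution $x^*$. We also assume that, on some open cone with vertex $x^*$, the generalized Jacobian is within $O(\|x-x^*\|)$ of the nonsingular, locally Lipschitz Jacobian of a positively homogeneous map. The cone need not be known. For any prescribed integer $p\ge3$, MS-GNM then converges locally with Q-order $p$. Eventually each iteration uses one generalized Jacobian, one factorization and at most $p+1$ function values. This covers all BD-regular solutions of strongly semismooth semialgebraic equations. At BD-regular solutions of piecewise $C^{1,1}$ equations, and of Fischer-Burmeister equations with $C^{2,1}$ data, $p-1$ values suffice. In large dimension, this count is optimal for deterministic steps without memory that evaluate one Jacobian, at their starting point.

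*Mathematics subject classification:* 65H10, 49J52, 90C33.

*Key words:* Nonsmooth equations, Gauss-Newton method, Cubic convergence, Frozen Jacobian, Complementarity problems.

## 1. Introduction

We consider the system
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz. Complementarity problems, variational inequalities and optimality systems can be written in this form [13]. The generalized Newton method for (1.1) converges quadratically if $F$ is strongly semismooth at the solution and the Clarke generalized Jacobian $\partial F$ is nonsingular there [16].

For smooth equations, higher orders are inexpensive. One Jacobian and $m$ function values give order $m+1$ [18, 21]. Fan [6, 7] extended this to Levenberg-Marquardt methods under a local error bound. Peng and Tang [14] brought the case $m=2$ to (1.1). Their two-step Gauss-Newton method (TS-GNM) takes $V_k\in\partial F(x_k)$ and $\lambda_k=p_1\|F(x_k)\|^{p_2}$, where $p_1>0$ and $p_2\ge1$. Its full step is
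$$w_k=x_k-P_kF(x_k),\quad x_{k+1}=w_k-P_kF(w_k),\quad P_k=(V_k^\top V_k+\lambda_kI)^{-1}V_k^\top .\tag{1.2}$$
Their main result [14, Theorem 4.2] gives cubic convergence to an accumulation point $x^*$ under three conditions, in which $\mathbb B$ is the unit ball.

- **(H1)** $F$ is semismooth, and each $F_i$ is continuously differentiable outside $F_i^{-1}(0)$.
- **(H2)** $F$ is strongly semismooth at $x^*$, and all elements of $\partial F(x^*)$ are nonsingular.
- **(H3)** For some $M$, $\partial F(x')\subset\partial F(x)+M\|x'-x\|\mathbb B$ for all $x,x'$ near $x^*$.

We show in Section 2 that (H1) and (H3) make $F$ smooth near $x^*$, and that without (H3) the order of TS-GNM can be exactly two. So the theorem excludes solutions that lie on a kink, such as degenerate solutions of complementarity problems.

Related results do not close this gap. Alphonse, Dvurechensky and Sirotenko [1] obtain superlinear convergence of a semismooth Newton method with reused Hessians under additional conditions of Dennis-Moré type. For sufficient linear complementarity problems, interior-point methods reach arbitrarily high order [15, 19]. With one factorization and $m$ backsolves, the order in [15] is $m+1$ under strict complementarity and $(m+1)/2$ without it. These methods use the algebraic form of the problem.

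In this paper we design a multi-step Gauss-Newton method (MS-GNM) that uses only values of $F$ and elements of $\partial F$. We replace (H3) by a condition on a single open cone with vertex $x^*$, which may be arbitrarily thin and need not be known. Under this condition and the bound $\|F(x)\|\ge\sigma\|x-x^*\|$ near $x^*$, we prove locally that
$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^p)$$
for any prescribed integer $p\ge3$. All but finitely many iterations use one generalized Jacobian and one factorization. The table gives the number $m$ of function values per iteration for three classes. In each, $F$ is assumed BD-regular at $x^*$, and it need not be differentiable there.

| Class of $F$ | $m$ for $p=3$ | $m$ for $p\ge4$ |
|---|---|---|
| Piecewise $C^{1,1}$ | 2 | $p-1$ |
| Fischer-Burmeister equation with $C^{2,1}$ data | 2 | $p-1$ |
| Strongly semismooth and semialgebraic (or o-minimally definable) | 3 | $p+1$ |

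The first row contains the setting of [14, Theorem 4.2], with the same cost per iteration for $p=3$. We also prove worst-case lower bounds for deterministic steps without memory that take the Jacobian at their starting point. In this model, $p-1$ values are necessary in large dimension, and three values are necessary for cubic order under the general cone condition. Unlike [6, 7, 15, 19], we treat only isolated solutions.

The main device is to shift every evaluation point back into the cone, and to remove the effect of the shift by extrapolation when necessary. It resembles the way interior-point methods stay away from the boundary. Cone-like domains of convergence also occur in the theory of singular equations [8, 12].

Section 2 presents MS-GNM. Section 3 proves global convergence, and Section 4 gives the local rate and the lower bounds. Section 5 verifies the assumptions for the three classes, and Section 6 concludes.

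## 2. A Multi-step Gauss-Newton Method

Norms are Euclidean. A map is $C^{j,1}$ if its $j$th derivative is locally Lipschitz. The set $\partial_BF(x)$ consists of all limits of Jacobians $F'(x_i)$ with $x_i\to x$, and $\partial F(x)$ is its convex hull. We call $F$ *BD-regular* at $x$ if all elements of $\partial_BF(x)$ are nonsingular.

The map $F$ is *semismooth* at $x$ if it is directionally differentiable there and
$$F(x+z)-F(x)-Vz=o(\|z\|)\quad\text{for } V\in\partial F(x+z),\ z\to0.$$
It is *strongly semismooth* at $x$ if, in addition, this remainder is $O(\|z\|^2)$. We write $\psi=\frac12\|F\|^2$. We use Clarke's mean value theorem [2, Proposition 2.6.5]: $F(y)-F(x)\in\operatorname{conv}\big(\partial F([x,y])\big)(y-x)$.

**Lemma 2.1** ([13, Proposition 3]). *If $F(x^*)=0$ and $F$ is semismooth and BD-regular at $x^*$, then there is $\sigma>0$ such that*
$$\|F(x)\|\ge\sigma\|x-x^*\|\quad\text{for all }x\text{ near }x^*.\tag{2.1}$$

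We first explain why TS-GNM has to be modified.

**Proposition 2.1.** *If $F$ is semismooth near $x^*$ and (H3) holds, then $F$ is $C^{1,1}$ near $x^*$.*

*Proof.* Take $x$ near $x^*$, $V,W\in\partial F(x)$ and $h\in\mathbb R^n$. For small $t>0$, (H3) gives $V_t,W_t\in\partial F(x+th)$ within $O(t)$ of $V,W$. By semismoothness, both $tV_th$ and $tW_th$ equal $F(x+th)-F(x)+o(t)$. Hence $Vh=Wh$. So $\partial F$ is single-valued, and it is Lipschitz by (H3). The mean value theorem shows that it is the derivative of $F$. □

**Example 2.1.** Let $n=1$ and $c=p_1+1$. Put $F(x)=x-cx^2$ for $x\ge0$ and $F(x)=2x$ for $x<0$. Then (H1) and (H2) hold at $x^*=0$. For small $x_k>0$, (1.2) gives
$$w_k=-c'x_k^2+o(x_k^2),\qquad x_{k+1}=w_k-(2+o(1))w_k=c'x_k^2+o(x_k^2)>0,$$
where $c'=1$ if $p_2=1$ and $c'=c$ otherwise. The line search of [14] accepts this step, since $\psi(x_{k+1})=O(\psi(x_k)^2)$. Thus TS-GNM has order exactly two from every small positive starting point.

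In the example, $w_k$ crosses the kink, and $V_k$ is not accurate on the other side. The following procedure avoids this. Before evaluating $F$, it moves each point back along the Gauss-Newton step.

**Algorithm 2.1: Correction procedure.**

The input is an integer $p\ge3$, a point $y$ with $r=\|F(y)\|>0$, a matrix $V\in\partial F(y)$ and a number $K>0$. Set
$$P=(V^\top V+r^2I)^{-1}V^\top,\quad v=PF(y),\quad G(z)=z-PF(z),\quad w_2=y-v.$$
Compute and return $w_p$ by one of three rules.

**Rule I.** For $q=2,\dots,p-1$, set $w_{q+1}=G\big(w_q+(Kr)^{q-1}v\big)$.

**Rule II.** Set $g=G(w_2+v/2)$, $w_3=4g-3w_2$ and $c=8(w_2-g)$. For $q=3,\dots,p-1$, set
$$w_{q+1}=G(w_q+r^{q-2}v)-r^{q-2}c.\tag{2.2}$$

**Rule III.** Set $g_0=G(w_2+r^{1/2}v)$ and $w_3=G(g_0+rv)$. If $p\ge4$, set
$$g_j=G(w_3+jrv)\ \ (j=1,2),\qquad w_4=2g_1-g_2,\qquad c=(g_2-g_1)/r,$$
and use (2.2) for $q=4,\dots,p-1$.

Apart from the regularization, the formula for $w_3$ in Rule II belongs to a family of Chebyshev-like methods for smooth equations studied by Ezquerro and Hernández [4].

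**Algorithm 2.2: Algorithm MS-GNM.**

Choose an integer $p\ge3$, one of the three rules, constants $\rho,\gamma\in(0,1)$, a summable positive sequence $\{\zeta_k\}$, unit vectors $u_1,u_2,\dots$, and $x_0\in\mathbb R^n$. Set $k:=0$ and $\ell:=1$.

**Step 1:** Set $r_k=\|F(x_k)\|$, and stop if $r_k=0$. Set $K_k=\min\{\ell,r_k^{-1/4}\}$. If $k\ge1$ and iteration $k-1$ was successful, set $y_k=x_k$. Otherwise set $y_k=x_k+K_kr_ku_\ell$. Stop if $F(y_k)=0$.

**Step 2:** Apply Algorithm 2.1 with $y=y_k$, $K=K_k$ and any $V\in\partial F(y_k)$. Set
$$\hat x_k=w_p+K_k^{p-1}\|F(y_k)\|^pu_\ell .$$

**Step 3:** If
$$\|F(\hat x_k)\|\le\min\{r_k/2,\ (K_k^2r_k)^p\}\quad\text{and}\quad\|\hat x_k-x_k\|\le r_k^{1/2},\tag{2.3}$$
call the iteration *successful*, set $x_{k+1}=\hat x_k$ and go to Step 5.

**Step 4:** Choose $V_k\in\partial F(x_k)$ and set $d_k=-(V_k^\top V_k+r_kI)^{-1}V_k^\top F(x_k)$. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ satisfying
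$$\psi(x_k+\alpha d_k)\le(1+\zeta_k)\psi(x_k)-\gamma[\alpha\psi(x_k)]^2.\tag{2.4}$$
Set $x_{k+1}=x_k+\alpha_kd_k$ and $\ell:=\ell+1$.

**Step 5:** Set $k:=k+1$ and go to Step 1.

**Remark 2.1.** (i) The method is well defined. The matrices to be inverted are positive definite, and (2.4) holds for small $\alpha$ by continuity. This derivative-free line search is adapted from [10, 14].

(ii) A successful iteration that follows a successful one uses one generalized Jacobian, one factorization, $m$ solves and $m$ new function values. Here $m=p-1$ for Rules I and II. For Rule III, $m=3$ if $p=3$, and $m=p+1$ if $p\ge4$. The count includes $F(\hat x_k)$, which the next iteration reuses.

## 3. Global Convergence

The method stops only when it has found a solution. From now on we assume that it generates an infinite sequence.

**Assumption 3.1.** The function $\psi$ is continuously differentiable, and $\nabla\psi(x)=V^\top F(x)$ for all $x$ and all $V\in\partial F(x)$.

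Condition (H1) implies this assumption [22, Lemma 4.2]. The next lemma does not need it.

**Lemma 3.1.** *Let $\Pi=\prod_j(1+\zeta_j)^{1/2}$. The sequence $\{r_k\}$ converges, $r_j\le\Pi r_k$ for $j\ge k$, and $\|x_{k+1}-x_k\|\le r_k^{1/2}$. If infinitely many iterations are successful, then $r_k\to0$.*

*Proof.* Every iteration satisfies $r_{k+1}^2\le(1+\zeta_k)r_k^2$. Hence $r_k^2/\prod_{j<k}(1+\zeta_j)$ is nonincreasing, which gives the first two claims. The third follows from (2.3) and the singular value estimate $\|(V^\top V+\lambda I)^{-1}V^\top\|\le1/(2\sqrt\lambda)$. The last holds because a successful iteration at least halves $r_k$. □

**Theorem 3.1.** *Under Assumption 3.1, every accumulation point $\bar x$ of $\{x_k\}$ satisfies $\nabla\psi(\bar x)=0$.*

*Proof.* We follow the argument of [14, Theorem 3.1]. Let $\bar r=\lim r_k$. If $\bar r=0$, then $F(\bar x)=0$ and the claim holds.

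If $\bar r>0$, all iterations with large $k$ use Step 4, and (2.4) gives $\alpha_k\to0$. Along a subsequence, $x_k\to\bar x$ and $V_k\to\bar V$, so
$$d_k\to\bar d=-(\bar V^\top\bar V+\bar rI)^{-1}\nabla\psi(\bar x).$$
For large $k$, the step size $\beta_k=\alpha_k/\rho$ violates (2.4). Therefore
$$\frac{\psi(x_k+\beta_kd_k)-\psi(x_k)}{\beta_k}>-\gamma\beta_k\psi(x_k)^2.$$
In the limit, $\nabla\psi(\bar x)^\top\bar d\ge0$. Positive definiteness of $\bar V^\top\bar V+\bar rI$ gives $\nabla\psi(\bar x)=0$. □

## 4. Local Convergence of Order $p$

### 4.1. The convergence rate

**Definition 4.1.** Let $F(x^*)=0$. A unit vector $u$ is a *regular direction* at $x^*$ if there are an open cone $\mathcal C\subset\mathbb R^n\setminus\{0\}$ containing $u$ and a $C^{1,1}$ map $H:\mathcal C\to\mathbb R^n$, positively homogeneous of degree one, such that $H'(u)$ is nonsingular and
$$V=H'(z)+O(\|z\|)\tag{4.1}$$
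as $z\to0$ in $\mathcal C$, uniformly in $V\in\partial F(x^*+z)$.

A regular direction is *flat* if $H$ can be taken linear. It is *of second order* if there is also a $C^{1,1}$ map $Q:\mathcal C\to\mathbb R^n$, positively homogeneous of degree two, such that in the same sense
$$V=H'(z)+Q'(z)+O(\|z\|^2).\tag{4.2}$$

We say that flat directions *fit* Rule I, directions of second order fit Rule II, and all regular directions fit Rule III.

**Assumption 4.1.** (a) $F(x^*)=0$ and (2.1) holds.

(b) Some subsequence of $\{u_\ell\}$ converges to a direction $\bar u$ that fits the chosen rule.

Call $\{u_\ell\}$ *dense* if every unit vector is the limit of a subsequence. For such a choice, (b) only asks that one fitting direction exist. If a fitting direction is known, $\{u_\ell\}$ may be constant.

In the next three lemmas Assumption 4.1 holds. The algorithms commute with translations, so we take $x^*=0$. The letter $C$ and the constants in $O(\cdot)$ depend only on $F$, $\bar u$ and $p$. In particular, they do not depend on $K$.

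Define the cones
$$D_j=\big\{z\ne0:\ \big\|z/\|z\|-\bar u\big\|\le j\delta\big\},\qquad j=1,\dots,4.$$
Here $\delta\in(0,1/4)$ is so small that $D_4\subset\mathcal C$ and $H'$ is nonsingular on $D_4$. These cones are convex. Since $\big\|z/\|z\|-z'/\|z'\|\big\|\le2\|z-z'\|/\|z\|$, we have for $j\le3$
$$z\in D_j,\quad\|z'-z\|\le\tfrac\delta2\|z\|\quad\Longrightarrow\quad z'\in D_{j+1}.\tag{4.3}$$

By homogeneity and compactness, $H'$ and its inverse are bounded on $D_4$, and $H'(z)z=H(z)$. For the same reasons, for $z,z'\in D_4$,
$$\|H'(z')-H'(z)\|\le C\frac{\|z'-z\|}{\|z\|},\qquad \|H(z')-H(z)-H'(z)(z'-z)\|\le C\kappa\frac{\|z'-z\|^2}{\|z\|},\tag{4.4}$$
where $\kappa=0$ if $H$ is linear and $\kappa=1$ otherwise. In the second-order case, $Q'$ is Lipschitz on $D_4$, $Q'(z)=O(\|z\|)$ and $Q'(z)z=2Q(z)$.

Apply the mean value theorem to $F-H$ on $[sz,z]$ and let $s\downarrow0$. In the second-order case, do the same for $F-H-Q$. For small $z\in D_4$ this gives, respectively,
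$$F(z)=H(z)+O(\|z\|^2),\qquad F(z)=H(z)+Q(z)+O(\|z\|^3).\tag{4.5}$$

**Lemma 4.1.** *Let $y\in D_2$ with $e=\|y\|$ sufficiently small. In the notation of Algorithm 2.1, put $a=v-PH(v)$. Then $e/C\le r\le Ce$, $w_2=O(e^2)$ and $a=O(e^2)$. For $0<t\le1$ and $\|\xi\|\le\delta te/4$,*
$$G(\xi+tv)=ta+O\Big(e\|\xi\|+\kappa\frac{\|\xi\|^2}{te}+t^2e^2\Big).\tag{4.6}$$
*If $\bar u$ is of second order, then also*
$$w_2=\tfrac12a+O(e^3),\qquad G(w_2+v/2)=\tfrac38a+O(e^3).\tag{4.7}$$

*Proof.* The bounds on $r$ follow from (2.1) and Lipschitz continuity. By (4.1), $V$ and $V^{-1}$ are bounded. Hence $P$ is bounded and
$$I-PV=r^2(V^\top V+r^2I)^{-1}=O(e^2).$$
By (4.1) and (4.5), $Vy-F(y)=O(e^2)$. Therefore
$$y-v=w_2=(I-PV)y+P(Vy-F(y))=O(e^2).$$
It follows that $v\in D_3$ and $e/2\le\|v\|\le2e$. By (4.1) and (4.4), $H'(v)=V+O(e)$. Thus $I-PH'(v)=O(e)$ and $a=(I-PH'(v))v=O(e^2)$.

Let $z=\xi+tv$. By (4.3), $z\in D_4$. Then (4.4) and (4.5) give
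$$F(z)=tH(v)+H'(v)\xi+O\big(\kappa\|\xi\|^2/(te)+t^2e^2\big).$$
Substituting this in $G(z)=z-PF(z)$ and using $I-PH'(v)=O(e)$ proves (4.6).

Now let $\bar u$ be of second order, and put $b=-PQ(v)$. Take $\xi=w_2$ and $t\in\{1/2,1\}$. Then $Q(z)=t^2Q(v)+O(e^3)$. The same calculation with the second formula in (4.5) gives
$$G(w_2+tv)=ta+t^2b+O(e^3).\tag{4.8}$$
By (4.4) and $v-y=O(e^2)$,
$$H'(y)v=H(y)+H'(y)(v-y)=H(v)+O(e^3).$$
Also $Q'(y)v=Q'(v)v+O(e^3)=2Q(v)+O(e^3)$. So (4.2) yields $Vv=H(v)+2Q(v)+O(e^3)$, and
$$a+2b=v-P\big(H(v)+2Q(v)\big)=(I-PV)v+O(e^3)=O(e^3).$$
Insert $b=-a/2+O(e^3)$ in (4.8). Since $G(w_2+v)=G(y)=w_2$, we obtain (4.7). □

**Lemma 4.2.** *There are $K_0\ge1$ and $\varepsilon_0>0$ such that, if $y\in D_2$, $K\ge K_0$ and $K\|y\|\le\varepsilon_0$, then Algorithm 2.1 returns a point with*
$$\|w_p\|\le CK^{p-2}r^p.$$

*Proof.* We take $\varepsilon_0$ so small that Lemma 4.1 applies and $Kr\le1$.

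*Rule I.* Here $\kappa=0$. By Lemma 4.1, there is $C_1$, independent of $K$, such that $\|w_2\|\le C_1e^2$ and
$$\|G(\xi+tv)\|\le C_1te^2\quad\text{for }0<t\le1,\ \|\xi\|\le\delta te/4.$$
We claim that $\|w_q\|\le C_1(Kr)^{q-2}e^2$. This holds for $q=2$. Suppose that it holds for $q$, and let $t=(Kr)^{q-1}$. Then
$$\frac{\|w_q\|}{te}\le\frac{C_1e}{Kr}\le\frac\delta4$$
when $K_0$ is large enough. Hence $\|w_{q+1}\|\le C_1te^2$, which is the claim for $q+1$. The case $q=p$ gives the result.

*The recursion (2.2).* Suppose that $q\ge3$, $w_q=O(e^q)$ and $c=a+O(e^3)$. For $t=r^{q-2}$ we have $\|w_q\|/(te)=O(e)$, so (4.6) applies. It gives
$$w_{q+1}=t(a-c)+O\big(e^{q+1}+e^{2q}/e^{q-1}+e^{2q-2}\big)=O(e^{q+1}).$$
Thus it remains to check the starting values in Rules II and III.

*Rule II.* By (4.7), $w_3=4g-3w_2=O(e^3)$ and $c=8(w_2-g)=a+O(e^3)$.

*Rule III.* In each use of (4.6) below, $\|\xi\|/(te)=O(e^{1/2})$, so the estimate applies. With $\xi=w_2$ and $t=r^{1/2}$ it gives $g_0=O(e^{5/2})$. With $\xi=g_0$ and $t=r$ it gives $w_3=O(e^3)$. With $\xi=w_3$ and $t=jr$ it gives
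$$g_j=jra+O(e^4),\qquad j=1,2.$$
Hence $w_4=O(e^4)$ and $c=a+O(e^3)$.

For Rules II and III we conclude that $w_p=O(e^p)=O(r^p)$. □

**Lemma 4.3.** *There are $K_1\ge1$ and $\varepsilon_1>0$ with the following property. Suppose that at iteration $k\ge1$,*
$$K_k\ge K_1,\qquad\|x_k\|\le\varepsilon_1,\qquad\|u_\ell-\bar u\|\le\delta.$$
*Suppose also that iteration $k-1$ was unsuccessful or that $x_k\in D_2$. Then iteration $k$ is successful and $x_{k+1}\in D_2$.*

*Proof.* Write $K=K_k$, and note that $K^2r_k\le r_k^{1/2}$. We take $K_1$ large and $\varepsilon_1$ small. By (2.1),
$$\|x_k\|\le r_k/\sigma\le\tfrac\delta2Kr_k.$$
If iteration $k-1$ was unsuccessful, then $y_k=Kr_ku_\ell+x_k\in D_2$ by (4.3). Otherwise $y_k=x_k\in D_2$. In both cases $\|y_k\|\le2Kr_k$. Hence
$$K\|y_k\|\le2r_k^{1/2}\le\varepsilon_0,\qquad r:=\|F(y_k)\|\le CKr_k.$$

Lemma 4.2 gives $\|w_p\|\le CK^{p-2}r^p\le\frac\delta2K^{p-1}r^p$. By (4.3), $\hat x_k=K^{p-1}r^pu_\ell+w_p\in D_2$. Moreover,
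$$\|\hat x_k\|\le2K^{p-1}r^p\le CK^{2p-1}r_k^p\le Cr_k^{p/2}.$$
Since $p\ge3$, Lipschitz continuity yields
$$\|F(\hat x_k)\|\le CK^{2p-1}r_k^p\le(K^2r_k)^p\le r_k^{p/2}\le r_k/2.$$
Finally, $\|\hat x_k-x_k\|\le Cr_k^{p/2}+r_k/\sigma\le r_k^{1/2}$. So (2.3) holds. □

**Theorem 4.1.** *Under Assumption 4.1, there is a neighborhood $\mathcal N$ of $x^*$ with the following property. If some iterate of MS-GNM lies in $\mathcal N$, in particular if $x^*$ is an accumulation point, then $x_k\to x^*$ and*
$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^p).$$
*All but finitely many iterations are successful and have the cost stated in Remark 2.1(ii).*

*Proof.* Take $x^*=0$. Choose $\varepsilon\in(0,\varepsilon_1]$ such that (2.1) holds for $\|x\|\le2\varepsilon$. Set
$$\bar r=\min\{\varepsilon^2,\sigma\varepsilon,K_1^{-4}\},\qquad\mathcal N=\{x:\ \|x\|<\varepsilon,\ \Pi\|F(x)\|<\bar r\}.$$
Let $x_{k_0}\in\mathcal N$. By Lemma 3.1, $r_k\le\bar r$ for all $k\ge k_0$. If $k\ge k_0$ and $\|x_k\|\le\varepsilon$, the same lemma gives $\|x_{k+1}\|\le2\varepsilon$. Then (2.1) gives $\|x_{k+1}\|\le\bar r/\sigma\le\varepsilon$. So $\|x_k\|\le\varepsilon$ for all $k\ge k_0$.

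Suppose that infinitely many iterations are unsuccessful. Then $\ell$ takes every positive integer value. By Assumption 4.1(b), there is an iteration $k>k_0$ that follows an unsuccessful one and at which $\ell\ge K_1$ and $\|u_\ell-\bar u\|\le\delta$. Since $r_j^{-1/4}\ge K_1$, we have $K_j\ge K_1$ for all $j\ge k$.

By Lemma 4.3, iteration $k$ is successful and $x_{k+1}\in D_2$. A successful iteration leaves $\ell$ unchanged, so the lemma applies again. By induction all later iterations are successful, a contradiction.

Thus $\ell$ is eventually a constant $\ell_*$. Lemma 3.1 and (2.1) give $x_k\to0$. For large $k$, (2.1) and (2.3) give
$$\|x_{k+1}\|\le\sigma^{-1}r_{k+1}\le\sigma^{-1}\ell_*^{2p}r_k^p=O(\|x_k\|^p).\qquad\square$$

**Corollary 4.1.** *Let $x^*$ be an accumulation point of MS-GNM with Rule I and any $\{u_\ell\}$. If (H1)–(H3) hold, then $x_k\to x^*$ with Q-order $p$, eventually with $p-1$ function values per iteration.*

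*Proof.* Theorem 3.1 and (H2) give $F(x^*)=0$, and Lemma 2.1 gives (2.1). By Proposition 2.1, every unit vector is flat, with $H(z)=F'(x^*)z$. Apply Theorem 4.1. □

**Remark 4.1.** Theorem 4.1 uses neither Assumption 3.1 nor semismoothness or nonsingularity outside the cone. It is an asymptotic statement. The number of unsuccessful iterations and the constant in the rate depend on the problem and on $\{u_\ell\}$.

### 4.2. Lower bounds

By an *$m$-point step* we mean a deterministic procedure of the following kind. It receives $y$, $F(y)$ and $F'(y)$, evaluates $F$ at $m-1$ further points chosen adaptively, and returns a point $x^+$. Algorithm 2.1 is such a step whenever $F$ is continuously differentiable near $y$. Let $e_1,e_2,\dots$ be the coordinate vectors.

**Theorem 4.2.** *Fix an $m$-point step and $\varepsilon\in(0,1/8)$.*

*(i) If $n\ge2m+1$, there are a quadratic map $F$ with a unique zero $x^*$ and a point $y$ such that*
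$$\|y-x^*\|\le2\varepsilon,\qquad\|x^+-x^*\|\ge\varepsilon^{m+1}.$$
*Here $F'$ has Lipschitz constant at most $2$, and $\|F'(x^*)-I\|\le1/2$.*

*(ii) If $n=3$ and $m=2$, there are a strongly semismooth semialgebraic map $F$ with a unique zero $x^*$ and a point $y$ such that*
$$y-x^*=\varepsilon e_1+O(\varepsilon^2),\qquad\|x^+-x^*\|\ge\varepsilon^{5/2}/6.$$
*The map satisfies (2.1), and $e_1$ is a regular direction with $\mathcal C=\{z:2z_1>\|z\|\}$. All constants in these properties are absolute.*

*Proof.* (i) We use the resisting-oracle argument of Nemirovsky and Yudin [11]; see [9] for a recent use in fixed-point problems. For orthonormal $\omega_1,\dots,\omega_{m+1}$, let
$$S=\sum_{i=1}^m\omega_{i+1}\omega_i^\top,\qquad F(x)=x-\varepsilon\omega_1-(\omega_1^\top x)Sx,\qquad y=0.$$
Then $F(y)=-\varepsilon\omega_1$, $F'(y)=I$, and $F'$ has Lipschitz constant at most $2$. Any zero satisfies $\omega_1^\top x=\varepsilon$, so the unique zero is $x^*=\sum_{i=1}^{m+1}\varepsilon^i\omega_i$. In particular, $\|x^*\|\le2\varepsilon$ and $\|F'(x^*)-I\|\le1/2$.

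Fix $\omega_1$. Denote the further evaluation points by $z^1,\dots,z^{m-1}$, and put $z^m=x^+$. Once $z^j$ is known, choose $\omega_{j+1}$ orthogonal to $\omega_1,\dots,\omega_j,z^1,\dots,z^j$. This is possible because $n\ge2m+1$. Then $F(z^j)$ depends only on $\omega_1,\dots,\omega_{j+1}$, so the construction is consistent. Finally, $\omega_{m+1}^\top(x^*-x^+)=\varepsilon^{m+1}$.

(ii) Let $y=\varepsilon e_1$ and $\chi(s)=\max\{0,1-4s^2\}^2$. We use maps of the form
$$F(x)=\big(x_1,\ x_2-g(x_1),\ x_3-h(x_1,x_2)\big),$$
where $g$ and $h$ vanish at $y$ together with their first derivatives. All such maps have $F(y)=y$ and $F'(y)=I$, so the step chooses the same second point $z$ for each. It suffices to find two such maps that agree at $z$ and whose zeros are at least $\varepsilon^{5/2}/3$ apart.

Suppose first that $|z_1|\ge\varepsilon^{3/2}$. Put $\bar s=z_1$ if $|z_1|\le\varepsilon$, and $\bar s=\varepsilon$ otherwise. Take $h=0$, and take either $g=0$ or
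$$g(s)=\varepsilon(s-\bar s)\chi(s/\varepsilon).$$
Both choices vanish at $z_1$. The zeros differ by $\varepsilon|\bar s|\ge\varepsilon^{5/2}$.

Suppose next that $|z_1|<\varepsilon^{3/2}$. Choose $\eta=\pm\varepsilon^2$ with $|z_2-\eta|\ge\varepsilon^2$, and take $g(s)=\eta\chi(s/\varepsilon)$ for both maps. For the first map take $h=0$. For the second, put
$$\varphi(x_1,x_2)=\sqrt{x_1^2+(x_2-\eta)^2}-x_1.$$
Then $\varphi(z_1,z_2)\ge\varepsilon^4/(2|z_1|+\varepsilon^2)\ge\varepsilon^{5/2}/3$. So there is $\mu\in(0,1]$ such that $h_0=\mu\varphi-\varepsilon^{5/2}/3$ vanishes at $(z_1,z_2)$.

At $\tilde y=(\varepsilon,0)$ we have $h_0=O(\varepsilon^{5/2})$ and $\nabla h_0=O(\varepsilon)$. Let $T$ be the first-order Taylor polynomial of $h_0$ at $\tilde y$, and set
$$h(\tilde x)=h_0(\tilde x)-\chi(\|\tilde x-\tilde y\|/\varepsilon)\,T(\tilde x),\qquad\tilde x\in\mathbb R^2.$$
The subtracted term has a gradient with an absolute Lipschitz constant, and it vanishes near $(z_1,z_2)$ and near $(0,\eta)$. Thus the two maps agree at $z$. Their zeros are $(0,\eta,0)$ and $(0,\eta,-\varepsilon^{5/2}/3)$.

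In every case, $g$, $g'$ and $h$ have absolute Lipschitz constants. The triangular form therefore gives (2.1). Moreover,
$$F(x^*+d)=Ad-\mu\Big(\sqrt{d_1^2+d_2^2}-d_1\Big)e_3+R(d),$$
where $A$ is unit lower triangular and bounded, $\mu\in[0,1]$, $R(0)=0$, $R'(0)=0$, and $R'$ has an absolute Lipschitz constant. This proves the remaining assertions. □

So, as a uniform bound for one step, order $p$ needs at least $p-1$ values when $n\ge2p-3$. Cubic order along a general regular direction needs three. The theorem does not cover methods with memory, and it does not decide whether the count $p+1$ of Rule III is minimal for $p\ge4$.

## 5. Applications

Throughout this section, $F(x^*)=0$ and $F$ is BD-regular at $x^*$. All maps considered are semismooth at $x^*$, so Lemma 2.1 gives Assumption 4.1(a). It remains to find fitting directions.

### 5.1. Piecewise smooth and absolute value equations

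We call $F$ *piecewise $C^{1,1}$* near $x^*$ if it is continuous there and $F(x)\in\{F^1(x),\dots,F^N(x)\}$ for finitely many $C^{1,1}$ maps $F^i$. Such a map is semismooth and satisfies
$$\partial F(x)\subset\operatorname{conv}\{(F^i)'(x):F^i(x)=F(x)\};\tag{5.1}$$
see [17, Chapter 4] and [5, Section 7.4].

**Proposition 5.1.** *If $F$ is piecewise $C^{1,1}$ near $x^*$, then every unit vector outside a finite union of proper subspaces is a flat direction.*

*Proof.* Discard the pieces with $F^i(x^*)\ne0$, and put $A_i=(F^i)'(x^*)$. Let $u$ satisfy $A_iu\ne A_ju$ whenever $A_i\ne A_j$. There is an open convex cone around $u$ on whose small elements $z$ we have $F^i(x^*+z)\ne F^j(x^*+z)$ whenever $A_i\ne A_j$.

For each matrix $A$ among the $A_i$, consider the points of this truncated cone at which $F$ equals some piece with $A_i=A$. These sets are relatively closed and disjoint, and they cover a connected set. Hence only one of them is nonempty. For the corresponding $A$, (5.1) gives (4.1) with $H(z)=Az$. Taking points of differentiability in the cone shows that $A\in\partial_BF(x^*)$, so $A$ is nonsingular. □

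Thus Rule I with a dense sequence $\{u_\ell\}$ has local order $p$ with $p-1$ function values.

Consider in particular the absolute value equation $F(x)=f(x)-|x|=0$, where $f$ is $C^{1,1}$. The affine case is the application in [14]. Let $u$ have no zero entries. For small $z$ in the open orthant of $u$, we have $|x^*+z|=|x^*|+Dz$ with a fixed diagonal sign matrix $D$. So $u$ is flat, and one may take $u_\ell\equiv(1,\dots,1)^\top/\sqrt n$. Theorem 4.1 then applies even if $x^*$ has zero components, in which case (H3) fails.

### 5.2. Nonlinear complementarity problems

The problem $x\ge0$, $f(x)\ge0$, $x^\top f(x)=0$ is equivalent to (1.1) with
$$F_i(x)=\phi(x_i,f_i(x)),\qquad\phi(s,t)=\sqrt{s^2+t^2}-s-t.$$
For continuously differentiable $f$, this Fischer-Burmeister map is semismooth and satisfies Assumption 3.1 [5, Chapter 9].

**Proposition 5.2.** *If $f$ is $C^{2,1}$, then every unit vector $u$ without zero entries is a direction of second order.*

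*Proof.* Choose an open cone around $u$ on which $|z_i|\ge c\|z\|$ for all $i$ and some $c>0$. We verify (4.2) componentwise.

If $(x_i^*,f_i(x^*))\ne0$, then $F_i$ is $C^{2,1}$ near $x^*$. We take its linear and quadratic Taylor terms as $H_i$ and $Q_i$.

Otherwise put $g(z)=(z_i,f_i(x^*+z))$, and let $g_1,g_2$ be its linear and quadratic Taylor terms. Then
$$g=g_1+g_2+O(\|z\|^3),\qquad g'=g_1'+g_2'+O(\|z\|^2),$$
and $\|g_1(z)\|\ge c\|z\|$ on the cone. The gradient $\nabla\phi$ is smooth away from the origin and homogeneous of degree zero. Hence
$$\nabla\phi(g)=\nabla\phi(g_1)+\nabla^2\phi(g_1)g_2+O(\|z\|^2).$$
Multiplying the last two expansions gives
$$F_i'(x^*+z)=\nabla\phi(g_1)^\top g_1'+\big[g_2^\top\nabla^2\phi(g_1)g_1'+\nabla\phi(g_1)^\top g_2'\big]+O(\|z\|^2).$$
This is (4.2) with $H_i=\phi\circ g_1$ and $Q_i=\nabla\phi(g_1)^\top g_2$.

Finally, $H'(u)=\lim_{t\downarrow0}F'(x^*+tu)$ lies in $\partial_BF(x^*)$ and is therefore nonsingular. □

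So Rule II with $u_\ell\equiv(1,\dots,1)^\top/\sqrt n$ has local order $p$ with $p-1$ function values, whether or not strict complementarity holds.

### 5.3. Semialgebraic and definable equations

Suppose that the restriction of $F$ to a ball around $x^*$ is definable in an o-minimal structure on the real field. This includes semialgebraic maps and their compositions with real analytic maps. We use the following standard facts [3].

- Definable maps admit $C^2$ cell decompositions. In particular, a definable set of positive measure contains a ball.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

**Proposition 5.3.** *If such a map $F$ is strongly semismooth at $x^*$, then the regular directions are dense in the unit sphere.*

*Proof.* Let $x^*=0$ and $H(w)=\lim_{t\downarrow0}F(tw)/t$. This map is definable and positively homogeneous. By cell decomposition, every open ball in $\mathbb R^n\setminus\{0\}$ contains an open box $U$, bounded away from $0$, with the following property. The map $H$ is $C^2$ on $U$, and $(w,t)\mapsto F(tw)$ is $C^1$ on $U\times(0,\tau)$ for some $\tau>0$. In particular, $\partial F(tw)=\{F'(tw)\}$ there.

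After decreasing $\tau$, strong semismoothness shows that
$$\frac{d}{dt}\frac{F(tw)}t=\frac{F'(tw)\,tw-F(tw)}{t^2}$$
is bounded on $U\times(0,\tau)$. Hence $R(w,t)=(F(tw)-tH(w))/t^2$ is bounded on this set.

On each line parallel to the $i$th axis, the set where $\partial R_j/\partial w_i$ is positive and the set where it is negative consist of a bounded number of intervals. The bound is independent of the line and of $t$. Since $R$ is bounded, integration along these lines gives
$$\sup_{0<t<\tau}\int_U\|\partial_wR(w,t)\|\,dw<\infty.$$
The limit of $\|\partial_wR(w,t)\|$ as $t\downarrow0$ exists in $[0,\infty]$. By Fatou's lemma, it is finite for almost every $w$. Therefore, for some integer $N>1/\tau$, the definable set
$$\{w\in U:\ \|\partial_wR(w,t)\|\le N\ \text{ for all }0<t<1/N\}$$
has positive measure. It thus contains an open ball $U'$.

For $w\in U'$ and $0<t<1/N$,
$$\|F'(tw)-H'(tw)\|=t\,\|\partial_wR(w,t)\|\le Nt.$$
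This is (4.1) on the cone generated by $U'$. Also $H'(w)=\lim_{t\downarrow0}F'(tw)\in\partial_BF(0)$ is nonsingular. So $w/\|w\|$ is regular for every $w\in U'$. □

Thus Rule III with a dense sequence $\{u_\ell\}$ has local order $p$ for every such map. No substitute for (H3) has to be checked. This includes equations built from analytic data and the projection onto the positive semidefinite cone, which is semialgebraic and strongly semismooth [20].

## 6. Conclusions

The Lipschitz condition in the cubic convergence theorem of Peng and Tang restricts that theorem to solutions near which $F$ is smooth. MS-GNM replaces it by a condition on one cone. Under this condition and the error bound (2.1), it attains any prescribed order, eventually with one generalized Jacobian and one factorization per iteration. At BD-regular solutions of piecewise $C^{1,1}$ equations and of Fischer-Burmeister equations with $C^{2,1}$ data, it needs no more function values than Shamanskii's method needs for smooth equations.

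We have not treated nonisolated solutions or tested the method numerically. For general regular directions and $p\ge4$, our bounds on the number of function values in large dimension leave a gap between $p-1$ and $p+1$.

## References

[1] A. Alphonse, P. Dvurechensky and C. Sirotenko, Skip the Hessian, keep the rates: Globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069, 2026.

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[3] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84** (1996), 497–540.

[4] J.A. Ezquerro and M.A. Hernández, An optimization of Chebyshev's method, *J. Complexity*, **25** (2009), 343–361.

[5] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[6] J.Y. Fan, The modified Levenberg-Marquardt method for nonlinear equations with cubic convergence, *Math. Comput.*, **81** (2012), 447–466.

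[7] J.Y. Fan, A Shamanskii-like Levenberg-Marquardt method for nonlinear equations, *Comput. Optim. Appl.*, **56** (2013), 63–80.

[8] A. Griewank, Starlike domains of convergence for Newton's method at singularities, *Numer. Math.*, **35** (1980), 95–111.

[9] U. Jang and E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[10] D.H. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Methods Softw.*, **13** (2000), 181–201.

[11] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] C. Oberlin and S.J. Wright, An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems, *Math. Program.*, **117** (2009), 355–386.

[13] J.S. Pang and L.Q. Qi, Nonsmooth equations: Motivation and algorithms, *SIAM J. Optim.*, **3** (1993), 443–465.

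[14] J.H. Peng and J.Y. Tang, Cubically convergent two-step Gauss-Newton method for nonsmooth equations with application to AVE, *J. Comput. Math.*, 2026, doi:10.4208/jcm.2512-m2025-0168.

[15] F.A. Potra and J. Stoer, On a class of superlinearly convergent polynomial time interior point methods for sufficient LCP, *SIAM J. Optim.*, **20** (2009), 1333–1363.

[16] L.Q. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.*, **58** (1993), 353–367.

[17] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.

[18] V.E. Shamanskii, A modification of Newton's method, *Ukrainian Math. J.*, **19** (1967), 118–122.

[19] J. Stoer, M. Wechs and S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Math. Oper. Res.*, **23** (1998), 832–862.

[20] D.F. Sun and J. Sun, Semismooth matrix-valued functions, *Math. Oper. Res.*, **27** (2002), 150–169.

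[21] J.F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.

[22] M. Ulbrich, Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems, *SIAM J. Optim.*, **11** (2001), 889–917.
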